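\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\sM}{\mathscr M}
\newcommand{\sE}{\mathscr E}
\newcommand{\one}{\mathbf 1}
\newcommand{\qsc}{q\mathrm{SC}}
\newcommand{\qec}{q\mathrm{EC}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{How far from optimal are\\ universally optimal wiretap codes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M. Pathegama and A. Barg proved that, when the main channel is noiseless, coset schemes built from universally optimal (UO) codes minimize the R\'enyi leakage of orders $2$ and $\infty$ on the $q$-ary symmetric channel, and of order $2$ under radial erasures. They asked about other orders. We show that the first result fails at every other order $\alpha>0$, including Shannon's, already in $\Z_7^6$. The failure is bounded: on memoryless mixtures of $q$-ary symmetric channels, an additive UO code is within one nat of every zero-error encoder of the same rate for all $\alpha\ge1$, and within one bit for $\alpha\ge 2$. The proof strengthens Samorodnitsky's inequality for noisy functions. For radial erasures, with arbitrary abelian groups as alphabets, we find the worst-case loss of a UO code exactly. It is one bit for $0<\alpha<2$ and infinite for $\alpha>2$.
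\end{abstract}

\section{Introduction}

In the wiretap problem \cite{wyner}, a uniform message $M$ is encoded into a random word $X$ of length $n$, and an eavesdropper obtains a noisy version $Z$ of this word. We assume throughout that the intended receiver sees $X$ itself. A coset scheme labels the cosets of an additive code $C$ by the messages and sends a random word from the appropriate coset. Once the length and the number of messages are fixed, the task is to choose $C$ so that $Z$ says as little as possible about $M$.

Exact solutions are rare. For erasures and Shannon information, Hamming and simplex codes have received particular attention; see \cite{pfister,hunn} and the references in \cite{PB}. Pathegama and Barg \cite{PB} found a general sufficient condition, namely \emph{universal optimality} in the sense of energy minimization \cite{AB,CK,CZ}. They showed that a UO code minimizes the R\'enyi mutual information $I_\alpha(M;Z)$ for $\alpha\in\{2,\infty\}$ on the $q$-ary symmetric channel ($\qsc$), and for $\alpha=2$ under radial erasures. In these cases the leakage is a function of the distance distribution. They left open the remaining orders, in particular $\alpha=1$, and also the Sibson and Arimoto informations from $M$ to $Z$ under erasures.

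Here we determine how much of this optimality is retained at the other orders.

\emph{Exact optimality is lost} (Theorem~\ref{thm:qsc}). We give two MDS codes in $\Z_7^6$ such that, for every $p\in(0,6/7)$, one is strictly better on $\qsc(p)$ for all $0<\alpha<2$, and the other for all $2<\alpha<\infty$. Such pairs exist for every length $n\ge 6$ over large prime fields.

\emph{Without memory, at most one nat is lost} (Theorem~\ref{thm:nat}). This holds for all $\alpha\in[1,\infty]$ and all lengths and alphabets. It covers the $\qsc$, the memoryless erasure channel $\qec$, and all binary-input memoryless symmetric channels. The competitor can be any zero-error stochastic encoder, designed for the given channel and order.

\emph{Under radial erasures, the worst-case loss is one bit below order $2$ and infinite above it} (Theorem~\ref{thm:er}). The examples for this last result are additive over $(\F_{2^k},+)$ rather than over the cyclic group used in \cite{PB}.

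It is known that UO codes need not minimize the decoding error probability \cite{HKL,CZ}, and that the parameters of an MDS code do not determine the weights of its cosets \cite{JP}. Our first example builds on the latter phenomenon and on classical counts for plane arcs \cite{hirschfeld}.

The closest precedent for our upper bound is the inequality of Samorodnitsky \cite{sam1,sam2}. It was applied to wiretap codes in \cite{PBsmooth}, and was extended to product spaces, with the optimal parameter for all real $\alpha\ge2$, by Abawonse, H\k{a}z{\l}a, and O'Donnell \cite{AHO}. In our problem it leaves an error of order $\sqrt n$ at the threshold rate. We prove a stronger inequality, Lemma~\ref{lem:noise}, which reduces the error to one bit. Hassani et al.\ \cite{HKMU} recently compared the Arimoto entropy of a binary codeword on a symmetric channel with the entropy of the same order on erasure channels. Our comparison concerns the leakage about the coset, and it passes from order $\alpha$ to an energy, which is the quantity that universal optimality controls.

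\section{Preliminaries}

\subsection{Codes and channels}

The alphabet is an abelian group $\cA$ of order $q$, and $|x|$ is the Hamming weight of $x\in\cA^n$. An \emph{additive code} is a subgroup $C\subseteq\cA^n$. Its coset scheme has message set $\sM=\cA^n/C$. More generally, an \emph{encoder} $\sE$ is any family of distributions $P_{X|M}(\cdot|m)$, $m\in\sM$, on $\cA^n$ with pairwise disjoint supports.

For $\lambda\in[0,1]$ and $a\in\cA$ put
\[
\gamma_\lambda(a)=\lambda\one\{a=0\}+(1-\lambda)/q ,
\]
and for $\Lambda\in[0,1]^n$ put $\beta_\Lambda(x)=\prod_i\gamma_{\Lambda_i}(x_i)$. A scalar subscript of $\beta$ stands for a constant vector, and a set $S\subseteq[n]$ stands for its indicator. Thus
\[
\beta_S(x)=q^{|S|-n}\one\{x|_S=0\}.
\]
We write $S\sim\kappa$ if $S$ contains each index independently with probability $\kappa$. Note that $\E_{S\sim\kappa}\beta_S=\beta_\kappa$.

All our channels have the following form. A state $\Lambda\in[0,1]^n$ and a noise vector $N\sim\beta_\Lambda$ are drawn independently of $(M,X)$, and the eavesdropper observes
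\[
Z=(\Lambda,V),\qquad V=X+N.
\]
The constant state $\lambda=1-pq/(q-1)$ gives $\qsc(p)$. If $\Lambda$ is the indicator of a random set $S$, the symbols outside $S$ are replaced with uniform ones, which is equivalent to erasing them. The erasures are \emph{radial} if $S$ is uniform given its size.

We call the channel a \emph{memoryless mixture of $\qsc$'s} if the $\Lambda_i$ are i.i.d. This class contains the $\qsc$ and the $\qec$. For $q=2$ it contains, up to equivalence, every binary-input memoryless symmetric channel.

\subsection{UO codes and their energy}

A potential $f:\{0,\dots,n\}\to\mathbb R$ is \emph{completely monotonic} if $(-1)^k\Delta^kf\ge0$ for all $k\ge0$, where $\Delta$ is the forward difference. Examples are $f(i)=\binom{n-i}{w}$, and $\beta_\kappa$ viewed as a function of the weight. A code $C$ is \emph{universally optimal} if, for every such $f$, it minimizes the energy $|C|^{-1}\sum_{x,y\in C}f(|x-y|)$ among all subsets of $\cA^n$ of size $|C|$. Every MDS code is UO \cite{AB}, \cite[Table I]{CZ}.

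\begin{lemma}\label{lem:avg}
Let $C$ be an additive UO code, and let $\pi$ be a probability distribution on $\cA^n$ that is a completely monotonic function of the weight. Then $|\sM|\sum_{c\in C\setminus\{0\}}\pi(c)\le1$.
\end{lemma}

\begin{proof}
The energy of $C$ is $\sum_{c\in C}\pi(c)$. It is at most the mean energy of a uniformly random subset of the same size, which is
\[
\pi(0)+\frac{|C|-1}{q^n-1}\sum_{x\ne0}\pi(x)\le\pi(0)+\frac1{|\sM|}.\qedhere
\]
\end{proof}

\subsection{R\'enyi measures of leakage}

Information is measured in nats, so one bit is $\ln2$. For a positive random variable $Y$ let $\|Y\|_s=(\E Y^s)^{1/s}$, with $\|Y\|_0=\exp\E\ln Y$ and $\|Y\|_\infty=\operatorname{ess\,sup}Y$. These power means are nondecreasing in $s$. Throughout the paper,
\[
s=\alpha-1 .
\]
The leakage $I_\alpha=D_\alpha(P_{MZ}\|P_MP_Z)$ of order $\alpha\in(0,\infty]$ is
\[
I_\alpha=\ln\|L\|_s,\qquad L=\frac{P(V|M,\Lambda)}{P(V|\Lambda)} .
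\]
We write $I_\alpha(C)$ or $I_\alpha(\sE)$ to indicate the scheme. The case $\alpha=1$ is Shannon's mutual information. For coset schemes on the $\qsc$, the Sibson and Arimoto informations equal $I_\alpha$ \cite[Lemma III.1]{PB}.

In a coset scheme $V$ is uniform given $\Lambda$, and hence $L=B+R$, where
\begin{equation}\label{eq:BR}
B=|\sM|\beta_\Lambda(N),\quad R=|\sM|\sum_{c\in C\setminus\{0\}}\beta_\Lambda(N+c).
\end{equation}
Separating the transmitted word in this way is standard in channel resolvability, see e.g.\ \cite{YT}. The variable $B$ depends on the scheme only through $|\sM|$. The next lemma lets us compare different encoders on one probability space.

\begin{lemma}\label{lem:conv}
For every encoder $\sE$ there is a positive function $\bar L$ of $(\Lambda,N)$ such that, almost surely,
\[
\bar L\ge B,\qquad \E[1/\bar L\mid\Lambda]\le1,
\]
and such that $1\le\|\bar L\|_s\le e^{I_\alpha(\sE)}$ for all $\alpha\in(0,\infty]$.
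\end{lemma}

\begin{proof}
Let $L$ be the likelihood ratio of $\sE$, and define $1/\bar L=\E[1/L\mid\Lambda,N]$. Since the supports are disjoint,
\[
P(V|M,\Lambda)\ge P_{X|M}(X|M)\beta_\Lambda(N)=B\,P_X(X).
\]
As $X$ is independent of $(\Lambda,N)$, this gives
\[
1/\bar L\le B^{-1}\sum_xP_{V|\Lambda}(x+N|\Lambda)=B^{-1}.
\]
Next, $\E[1/\bar L|\Lambda]=\E[1/L|\Lambda]$ is the sum of $P_M(m)P(v|\Lambda)$ over the possible pairs $(m,v)$, so it is at most $1$. Hence $\|\bar L\|_s\ge\|\bar L\|_{-1}\ge1$. Finally, given $(\Lambda,N)$, the power mean of $L$ of order $s$ is at least its harmonic mean $\bar L$. Therefore $\|L\|_s\ge\|\bar L\|_s$.
\end{proof}

\section{Eavesdropper's channel $\qsc(p)$}

We first show that no order $\alpha>0$ can be added to the two treated in \cite{PB}.

\begin{theorem}\label{thm:qsc}
Let $(n,q)=(6,7)$, or let $n\ge6$ and let $q\ge n^5$ be a prime. There are additive UO codes $C,C'\subseteq\Z_q^n$ of size $q^{n-3}$ such that on $\qsc(p)$, for every $p\in(0,1-1/q)$,
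\begin{align*}
I_\alpha(C)&>I_\alpha(C')\quad\text{if }0<\alpha<2,\\
I_\alpha(C)&<I_\alpha(C')\quad\text{if }2<\alpha<\infty .
\end{align*}
\end{theorem}

Both codes are $[n,n-3,4]$ MDS codes. The columns of a parity-check matrix $H$ of such a code form an \emph{arc}, i.e., a set of $n$ points of the projective plane over $\F_q$ with no three collinear. A \emph{secant} is a line through two points of the arc. For a point $P$ off the arc, let $j(P)$ be the number of secants through $P$. Call the arc \emph{simple} if $j(P)\le3$ for all such $P$, and let $\tau$ be the number of points with $j(P)=3$. Every arc with six points is simple, and its points with $j=3$ are known as Brianchon points. The theorem rests on the fact that $\tau$ enters the leakage through a third finite difference.

\begin{lemma}\label{lem:tau}
Fix $n\ge6$, a prime $q$, and $p\in(0,1-1/q)$. For codes defined by simple arcs, $I_\alpha$ is a function of $\tau$. This function is strictly decreasing if $0<\alpha<2$ and strictly increasing if $2<\alpha<\infty$.
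\end{lemma}

\begin{proof}
Let $\rho(\sigma)=q^3\Pr(HN=\sigma)$ for $\sigma\in\F_q^3$. By \eqref{eq:BR}, $L=\rho(HN)$. Thus $I_\alpha$ is a strictly increasing function of $\sum_\sigma\phi(\rho(\sigma))$, where $\phi(x)=x^\alpha/(\alpha-1)$ for $\alpha\ne1$ and $\phi(x)=x\ln x$ for $\alpha=1$. In both cases
\begin{equation}\label{eq:third}
\phi'''(x)=\alpha(\alpha-2)x^{\alpha-3}.
\end{equation}

The noise can be generated by choosing $D\sim 1-\lambda$ and placing uniform symbols in $D$ and zeros elsewhere. Given $D$, the syndrome is uniform on the span of the columns in $D$, which has dimension $\min(|D|,3)$. Consequently, if $\sigma$ is zero or a multiple of a column, then $\rho(\sigma)$ does not depend on the arc. If $\sigma$ represents a point $P$ off the arc, then $\rho(\sigma)=u+vj(P)$, where
\[
u=\Pr(|D|\ge3)>0,\qquad v=q(1-\lambda)^2\lambda^{n-2}>0.
\]
Put $\psi(j)=\phi(u+vj)$. For $j\in\{0,1,2,3\}$, Newton's formula gives $\psi(j)=\sum_{k=0}^3\binom jk\Delta^k\psi(0)$. The sums $\sum_P\binom{j(P)}k$ for $k=0,1,2,3$ are
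\begin{equation}\label{eq:counts}
q^2+q+1-n,\quad (q-1)\binom n2,\quad 3\binom n4,\quad \tau .
\end{equation}
Indeed, a secant has $q-1$ points off the arc, and two secants meet off the arc exactly when they join disjoint pairs. We conclude that
\[
\sum_\sigma\phi(\rho(\sigma))=\mathrm{const}+(q-1)\,\tau\,\Delta^3\psi(0),
\]
with a constant independent of the arc. By \eqref{eq:third} and the mean value theorem, $\Delta^3\psi(0)$ has the sign of $\alpha-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qsc}]
It suffices to find simple arcs with $\tau(C)<\tau(C')$.

Let $(n,q)=(6,7)$. By \eqref{eq:counts} and inclusion--exclusion, the number of points on no secant is $51-90+45-\tau=6-\tau$. Let $C$ be the Reed--Solomon code whose check matrix has columns $(1,a,a^2)$, $a\ne0$. They lie on a conic, whose two remaining points are on no secant. Hence $\tau(C)\le4$.

For $C'$ take the unit vectors $e_0,e_1,e_2$ and the vectors $g_k=(1,\omega^k,\omega^{2k})$, $k=0,1,2$, where $\omega=2$ has order $3$. The line through $e_i$ and $g_k$ is
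\[
x_{i+2}=\omega^kx_{i+1}\qquad(\text{indices modulo }3).
\]
It contains no third point of the set, and the $g_k$ are linearly independent, so we have an arc. Each of the six matchings between the $e_i$ and the $g_k$ yields three concurrent secants, because $\omega^{0+1+2}=1$. The six points obtained are distinct since $j\le3$. Hence $\tau(C')\ge6$.

Now let $q\ge n^5$. Given a simple arc with fewer than $n$ points, consider its secants together with the lines joining an arc point to a point with $j\ge2$. There are at most $\binom n2+3n\binom n4\le q$ such lines, so some point lies on none of them. Adding this point gives a larger arc. Every point off the new arc is on at most one new secant, and the points that had $j\ge2$ are on none. Thus the new arc is simple and has the same $\tau$.

Starting this process from two points gives $\tau(C)=0$. Starting from $(1,a,a^2)$, $a=\pm1,\pm2,\pm3$, gives $\tau(C')\ge1$, since the three secants joining $a$ to $-a$ pass through $(0,1,0)$.
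\end{proof}

For the smallest example, no other choice of the code restores optimality across orders.

\begin{corollary}
Let $0<\alpha_1<2<\alpha_2<\infty$. Among additive codes of size $7^3$ in $\Z_7^6$, none minimizes both $I_{\alpha_1}$ and $I_{\alpha_2}$ for all $p\in(0,6/7)$.
\end{corollary}

\begin{proof}
As $\lambda\to0$, the function $\rho$ has mean $1$ and tends to $1$. Taylor's formula and Parseval's identity give
\[
I_\alpha(C)\sim\frac\alpha2\sum_{y\in C^\perp\setminus\{0\}}\lambda^{2|y|}.
\]
A code that is optimal for all $p$ therefore has dual distance $4$, so it is MDS. By Lemma~\ref{lem:tau} it would have both $\tau\ge6$ and $\tau\le4$.
\end{proof}

\section{Eavesdropper's channels without memory}

Although a UO code can be improved upon, the next theorem limits the gain to an absolute constant. The expression $\ln\alpha/(\alpha-1)$ is read as $1$ at $\alpha=1$.

\begin{theorem}\label{thm:nat}
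Let the eavesdropper's channel be a memoryless mixture of $\qsc$'s. Let $C\subseteq\cA^n$ be an additive UO code, and let $\sE$ be any encoder with $q^n/|C|$ messages. Then
\[
I_\alpha(\sE)\ge I_\alpha(C)-
\begin{cases}
\dfrac{\ln\alpha}{\alpha-1},&1\le\alpha\le2,\\[6pt]
\ln2,&2\le\alpha\le\infty .
\end{cases}
\]
In particular, $I_\alpha(\sE)\ge I_\alpha(C)-1$ for all $\alpha\ge1$.
\end{theorem}

For $\alpha\ge2$ the plan is to bound the leakage from above by an energy. Let $\av{\cdot}$ denote the average of a function over its domain, and for $2\le\alpha<\infty$ set
\[
\chi=\big(\E\av{(q\gamma_{\Lambda_1})^\alpha}\big)^{1/s}\in[1,q],\qquad \kappa=\frac{\chi-1}{q-1}.
\]
Here $\ln\chi$ is the leakage of one uncoded uniform symbol.

\begin{lemma}\label{lem:noise}
Let $2\le\alpha<\infty$ and let the $\Lambda_i$ be i.i.d. For every $f:\cA^n\to[0,\infty)$,
\begin{equation}\label{eq:noise}
\big(\E\av{(\beta_\Lambda*f)^\alpha}\big)^{1/s}\le\E_{S\sim\kappa}\Big[\av{(\beta_S*f)^\alpha}^{1/s}\Big].
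\end{equation}
\end{lemma}

Both sides equal $\chi^n$ for $f=q^n\one_{\{0\}}$, so $\kappa$ cannot be decreased.

\begin{proof}
We start with one coordinate, where the claim for $h:\cA\to[0,\infty)$ is
\begin{equation}\label{eq:one}
\big(\E\av{(\gamma_{\Lambda_1}*h)^\alpha}\big)^{1/s}\le(1-\kappa)\av{h}^{\alpha/s}+\kappa\av{h^\alpha}^{1/s}.
\end{equation}
By homogeneity assume that $\av h=1$, so that $\gamma_\lambda*h=1-\lambda+\lambda h$. The number $r=\av{h^\alpha}^{1/s}$ is the $L^s$ norm of $h$ under the probability distribution $h/q$, and $1\le r\le q$. We have
\[
(\gamma_\lambda*h)^\alpha=(1-\lambda)^\alpha+\alpha\lambda\int_0^1h\,(1-\lambda+t\lambda h)^s\,dt .
\]
Since $s\ge1$, Minkowski's inequality under $h/q$ gives
\begin{equation}\label{eq:mink}
\av{h\,(1-\lambda+t\lambda h)^s}\le(1-\lambda+t\lambda r)^s .
\end{equation}
Hence the left side of \eqref{eq:one} is at most $F(r)$, where
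\[
F(r)^s=\E\Big[(1-\Lambda_1)^\alpha+\alpha\Lambda_1\!\int_0^1\!(1-\Lambda_1+t\Lambda_1r)^s dt\Big].
\]
Now $F(r)$ is the $L^s$ norm, under a fixed finite measure, of a function that is affine in $r$. (The first term corresponds to an atom on which this function is $1$.) Thus $F$ is convex.

Equality holds in \eqref{eq:mink} when $h$ is constant on its support. Taking $h=1$ and $h=q\one_{\{0\}}$, we find $F(1)=1$ and $F(q)=\chi$. Convexity yields $F(r)\le1+\kappa(r-1)$ on $[1,q]$, which is \eqref{eq:one}.

For general $n$, let $J(\Lambda)$ be the left side of \eqref{eq:noise}, defined for any state vector with independent coordinates. Suppose that the $i$th coordinate has the given law, and let $\Lambda^0,\Lambda^1$ be obtained by setting it to $0$ and to $1$. Fix the other states and the coordinates $x_k$, $k\ne i$. Apply \eqref{eq:one} to $h(x_i)=(\beta_{\Lambda^1}*f)(x)$, whose average is $(\beta_{\Lambda^0}*f)(x)$. Then take the $L^s$ norm of both sides with respect to the variables that were fixed. By Minkowski's inequality,
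\[
J(\Lambda)\le(1-\kappa)J(\Lambda^0)+\kappa J(\Lambda^1).
\]
Using this for $i=1,\dots,n$ in turn proves \eqref{eq:noise}.
\end{proof}

\begin{lemma}\label{lem:energy}
On a memoryless mixture of $\qsc$'s, every additive code with distance distribution $(A_i)$ satisfies, for $2\le\alpha<\infty$,
\[
I_\alpha(C)\le\ln\Big(\frac{q^n}{|C|}\sum_{i=0}^n\beta_\kappa(i)A_i\Big).
\]
\end{lemma}

\begin{proof}
Take $f=|\sM|\one_C$. By \eqref{eq:BR}, $L=(\beta_\Lambda*f)(N)$. The function $\beta_\Lambda*f$ is constant on cosets of $C$, and $q^{-n}\beta_\Lambda*f$ gives each coset the same mass as $\beta_\Lambda$ does. Hence $\E L^s=\E\av{(\beta_\Lambda*f)^\alpha}$, and the left side of \eqref{eq:noise} is $e^{I_\alpha(C)}$.

The function $\beta_S*f$ has average $1$, and its only nonzero value is $|\sM|\sum_{c\in C}\beta_S(c)$. This value therefore equals $\av{(\beta_S*f)^\alpha}^{1/s}$. It remains to use $\E_{S\sim\kappa}\beta_S=\beta_\kappa$.
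\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nat}]
Let $\bar L$ be the variable given by Lemma~\ref{lem:conv} for $\sE$.

Suppose that $2\le\alpha<\infty$. Since $\gamma_\kappa(0)=\chi/q$, we have $|\sM|\beta_\kappa(0)=\chi^n/|C|$. By independence of the coordinates, this is also $\|B\|_s$. Lemmas~\ref{lem:energy} and \ref{lem:avg} on the one hand, and Lemma~\ref{lem:conv} on the other, give
\begin{equation}\label{eq:sandwich}
e^{I_\alpha(C)}\le1+\frac{\chi^n}{|C|},\qquad e^{I_\alpha(\sE)}\ge\max\Big\{1,\frac{\chi^n}{|C|}\Big\}.
\end{equation}
These bounds differ by a factor of at most $2$. The case $\alpha=\infty$ follows by taking the limit.

Suppose that $1<\alpha\le2$, so that $0<s\le1$. For $x\ge0$ we have
\begin{equation}\label{eq:elem}
(1+x)^s\le1+sx^{\alpha/2}.
\end{equation}
Indeed, the two sides agree at $0$, and their derivatives are ordered because
\[
(1+x)^{s-1}\le(2\sqrt x)^{s-1}\le\tfrac\alpha2x^{\alpha/2-1}.
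\]
The last step uses $2^s\le1+s$.

Let $L=B+R$ be the likelihood ratio of $C$. As $\gamma_\lambda$ is even and $\gamma_\lambda*\gamma_\lambda=\gamma_{\lambda^2}$, we have $\E\beta_\Lambda(N+c)=\beta_\mu(c)$ with $\mu=\E\Lambda_1^2$. Lemma~\ref{lem:avg} gives $\E R\le1$. Using $B\le\bar L$, then \eqref{eq:elem} with $x=R/\bar L$, and then H\"older's inequality, we obtain
\begin{align*}
\E L^s&\le\E\bar L^s+s\,\E\big[R^{\alpha/2}(1/\bar L)^{1-\alpha/2}\big]\\
&\le\E\bar L^s+s\,(\E R)^{\alpha/2}\big(\E[1/\bar L]\big)^{1-\alpha/2}\\
&\le\E\bar L^s+s\;\le\;\alpha\,\E\bar L^s .
\end{align*}
Taking logarithms and dividing by $s$ gives the claim. The case $\alpha=1$ follows as $\alpha\downarrow1$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:noise} implies the inequality of \cite{sam2}, and that of \cite{AHO} for the uniform measure. For $f\not\equiv0$ put $\nu(S)=s^{-1}\log_q\av{(\beta_S*f)^\alpha}$ and $\theta=\log_q\chi$. Adding an element to $S$ increases $\nu$ by some $d\in[0,1]$, and $1-\kappa+\kappa q^d\le q^{\theta d}$ by log-convexity. Applying this to one coordinate at a time gives
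\[
\log_q\E_{S\sim\kappa}\,q^{\nu(S)}\le\E_{S\sim\theta}\,\nu(S),
\]
and the right side is the earlier bound. For $f=|\sM|\one_C$ one has $\nu(S)\ge\max\{0,|S|-\log_q|C|\}$. So for fixed $q$ and $\chi\in(1,q)$, the earlier bound is $\Omega(\sqrt n)$ for every additive code with $|C|\asymp\chi^n$, while \eqref{eq:sandwich} gives $O(1)$ for UO codes.
\end{remark}

\section{Eavesdropper's channels with radial erasures}

Radial erasures may have memory, and for them the largest loss can be found exactly. Let $G(\alpha)$ be the supremum of $I_\alpha(C)-I_\alpha(C')$ over all finite abelian groups $\cA$, lengths $n$, radial erasure channels, additive UO codes $C\subseteq\cA^n$, and additive codes $C'\subseteq\cA^n$ of the same size.

\begin{theorem}\label{thm:er}
We have
\[
G(\alpha)=\begin{cases}\ln2,&0<\alpha<2,\\ 0,&\alpha=2,\\ \infty,&2<\alpha\le\infty.\end{cases}
\]
The upper bound $\ln2$ for $\alpha<2$ remains valid if $C'$ is replaced with any encoder with the same number of messages. The lower bounds remain valid if $C'$ is required to be UO.
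\end{theorem}

The value $G(2)=0$ is the result of \cite{PB}, whose argument works for every abelian group. For the lower bounds we construct two UO codes with the same distance distribution but different behavior on pairs of coordinates.

Let $q=2^k$ and $\cA=(\F_q,+)$. Fix a set $T\subseteq\F_q$ of size $t\ge2$, and let $n=tq+t-1$. For $\delta\in\{0,1\}$, the code $C_\delta$ consists of the words
\[
\Big((y+ax+\delta bx^2)_{a\in\F_q,\,b\in T},\ \underbrace{x,\dots,x}_{t-1}\Big),\qquad x,y\in\F_q .
\]
We call the last $t-1$ coordinates the \emph{tail}. The maps $ax+bx^2$ are borrowed from the rank-metric codes of Delsarte and Gabidulin \cite{delsarte,gabidulin}.

\begin{lemma}\label{lem:twins}
The codes $C_0$ and $C_1$ are additive UO codes of size $q^2$. In both, a nonzero word has $t$ zeros if $x\ne0$, and $t-1$ zeros if $x=0$.
\end{lemma}

\begin{proof}
The map from $(x,y)$ to the word is additive and injective. If $x\ne0$, there is exactly one zero for each $b\in T$, and none in the tail. If $x=0$ and $y\ne0$, only the tail vanishes.

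For optimality we repeat the argument of \cite[Prop.~24]{CZ}. A completely monotonic $f$ is convex and nonincreasing. It thus dominates the nonincreasing affine function $\ell$ that agrees with it at $n-t$ and $n-t+1$. Each coordinate of $C_\delta$ takes all values equally often, so $C_\delta$ has the largest sum of pairwise distances among codes of its size. Hence it minimizes the sum of $\ell$ over pairs of distinct words. For $C_\delta$ this sum equals the sum of $f$, and for any other code it is a lower bound on the sum of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:er}]
Let $K(S)$ be the number of codewords that vanish on $S$. Since $N|_S=0$, formula \eqref{eq:BR} becomes
\begin{equation}\label{eq:K}
B=\frac{q^{|S|}}{|C|},\qquad L=|\sM|\sum_{c\in C}\beta_S(c)=B\,K(S).
\end{equation}

\emph{Upper bounds.} Condition on $|S|=w$, which makes $B$ constant. The conditional mean of $\beta_S(c)$ is
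\[
q^{w-n}\binom{n-|c|}{w}\Big/\binom nw ,
\]
a completely monotonic probability distribution. Thus a UO code minimizes $\E L$, which gives $G(2)=0$.

By Lemma~\ref{lem:avg}, the conditional mean of $L$ for a UO code is at most $B+1$. The same is then true of its conditional power mean of any order $s\le1$. For a competing encoder, Lemma~\ref{lem:conv} shows that the conditional power mean of $\bar L$ of any order $s\ge-1$ is at least $\max\{1,B\}$. These bounds differ by a factor of at most $2$ for every $w$. Taking the power mean over $w$ gives $\|L\|_s\le2\|\bar L\|_s$ for $0<\alpha\le2$.

\emph{Lower bounds.} Let $S$ be a uniformly random pair of coordinates. For $C_\delta$, \eqref{eq:K} gives $L=K_\delta(S)$, where the subscript indicates the code. A pair inside the tail has $K_\delta=q$, and a pair with exactly one tail coordinate has $K_\delta=1$. For $S=\{(a,b),(a',b')\}$, the value $K_\delta$ is the number of roots $x$ of $(a+a')x+\delta(b+b')x^2$. Hence on such pairs
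\[
K_0=\begin{cases}q,&a=a',\\1,&\text{otherwise},\end{cases}\quad
K_1=\begin{cases}2,&a\ne a',\ b\ne b',\\1,&\text{otherwise}.\end{cases}
\]

For $0<\alpha<2$ take $t=q$ and let $q\to\infty$. Then
\begin{equation}\label{eq:probs}
\begin{gathered}
\Pr(K_0=q)\le\frac{t-1}{n-1}\le\frac1q,\qquad \Pr(K_1>2)\le\frac1{q^2},\\
\Pr(K_1=2)=\frac{q^2(q-1)^2}{n(n-1)}\to1 .
\end{gathered}
\end{equation}
Since $s<1$, the value $q$ contributes $o(1)$ to $\E K_\delta^s$ and to $\E\ln K_\delta$. Therefore $I_\alpha(C_0)\to0$ and $I_\alpha(C_1)\to\ln2$.

For $2<\alpha\le\infty$ take $t=2$, so that $n=2q+1$ and the tail is a single coordinate. Then $K_1\le2$, so $I_\alpha(C_1)\le\ln2$. On the other hand, $K_0=q$ with probability $1/(2q+1)$, and so
\[
I_\alpha(C_0)\ge\ln q-\frac{\ln(2q+1)}{\alpha-1}\to\infty .\qedhere
\]
\end{proof}

In particular, of two UO codes with the same parameters, one can have vanishing Shannon leakage while the leakage of the other tends to a full bit. The case $\alpha>2$ shows that independence of the states cannot be dropped from Theorem~\ref{thm:nat}. The same codes also give examples for memoryless erasures.

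\begin{corollary}\label{cor:qec}
(a) For $q=4$ and $t=2$ (length $9$), on every $\qec$ with erasure probability in $(0,1)$, the difference $I_\alpha(C_0)-I_\alpha(C_1)$ has the sign of $\alpha-2$ for all $0<\alpha<\infty$.

(b) For $t=q$, on the $\qec$ with erasure probability $1-2/n$,
\[
\liminf_{q\to\infty}\big(I_1(C_1)-I_1(C_0)\big)\ge2e^{-2}\ln2>0.187 .
\]
\end{corollary}

\begin{proof}
In both parts, $K_0(S)=K_1(S)$ for $|S|\le1$.

(a) By Lemma~\ref{lem:twins}, $K_0=K_1=1$ for $|S|\ge3$. There are $4$ pairs with $K_0=4$ and $12$ pairs with $K_1=2$. The value of $\E L^s$ for $C_0$ minus its value for $C_1$ is thus a positive multiple of
\[
4(4^s-1)-12(2^s-1)=4(2^s-1)(2^s-2).
\]
After division by $s\ne0$, this has the sign of $s-1$. For $s=0$, note that $4\ln4<12\ln2$.

(b) By \eqref{eq:K} the difference is $\E[\ln K_1-\ln K_0]$. The function $K_0$ does not increase as $S$ grows, so \eqref{eq:probs} gives $\E[\ln K_0\mid|S|=w]\le(\ln q)/q$ for all $w\ge2$. Also $K_1\ge1$ always, and $\Pr(|S|=2,\,K_1=2)\to2e^{-2}$.
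\end{proof}

\begin{remark}
Theorem~\ref{thm:er} also covers the measures left aside in \cite[Remark 1]{PB}. For uniform $M$, the Sibson and Arimoto informations from $M$ to $Z$ both equal
\[
\frac\alpha{\alpha-1}\ln\sum_z\Big(\sum_mP_M(m)P(z|m)^\alpha\Big)^{1/\alpha}.
\]
For a coset scheme under erasures and a fixed $z$, the ratio $P(z|m)/P(z)$ has mean $1$ over $m$, and its only nonzero value is $BK(S)$. The expression above is therefore $\ln\|L\|_{1-1/\alpha}=I_{2-1/\alpha}$ for $\alpha>1/2$. So for these measures the worst-case loss is exactly one bit for $1/2<\alpha<\infty$, including $\alpha=2$, and it is zero for $\alpha=\infty$.
\end{remark}

\section{Discussion and open problems}

On the $\qsc$, universal optimality guarantees the least leakage among coset schemes at the orders $2$ and $\infty$ and at no other positive order. At every order $\alpha\ge1$ it still guarantees the least leakage up to an additive constant. The latter statement does not control the ratio of two leakages that are both small, and we do not know whether this ratio is bounded among coset schemes on the $\qsc$.

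By Corollary~\ref{cor:qec}, the constant in Theorem~\ref{thm:nat} for Shannon information cannot be replaced with a function of $n$ that tends to zero. Its best value lies between $0.187$ and $1$ nat, and remains to be determined.

Our examples for the $\qsc$ use prime fields of size at least $7$, and those for erasures use noncyclic groups. They do not decide whether every binary linear UO code minimizes the Shannon leakage among coset schemes. They also leave open whether the lower bounds of Theorem~\ref{thm:er} hold over $\Z_q$.

\end{document}
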